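# Infinite-Armed Bernoulli Bandits with Interaction-Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the infinite-armed Bernoulli bandit, discarding an arm normally costs one failure. This cost leads to the optimal regret of Bonald and Proutière, of order $n^{\beta/(\beta+1)}$ when the mean rewards satisfy $P(\theta>u)\sim\alpha(1-u)^\beta$ as $u\to1^-$. We determine how far this regret can be reduced when arms can be played in quantum superposition. In our model, an ordinary binary reward is collected in every round, a failure reveals the arm that caused it, and a success preserves coherence. For the uniform distribution, the optimal regret drops from $\sqrt{2n}$ to $\Theta((\ln n/\ln\ln n)^2)$. It is $\Theta(\ln n)$ for $\beta<1$. For $\beta>1$, it is equivalent to an explicit constant times $n^{(\beta-1)/\beta}$, which is the classical optimal regret of a tilted distribution with exponent $\beta-1$. The constant is obtained for a known time horizon. The three orders also hold for an unknown one.

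## 1 Introduction

**Motivation.** Consider infinitely many Bernoulli arms whose means are independent, with $P(\theta>u)\sim\alpha(1-u)^\beta$ when $u\to1^-$. Bonald and Proutière [2] proved that the least expected number of failures in $n$ rounds is equivalent to
$$\left(\frac{\beta+1}{\alpha}\right)^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}.\tag{1}$$
Their lower bound holds even if the mean of each arm is disclosed at its first failure. Better statistical tests therefore cannot improve (1): the obstacle is the first failure itself.

Quantum mechanics offers a way around this obstacle. View arm $k$ as a filter that transmits a photon with probability $\theta_k$, and count an absorption as a failure. Interaction-free measurement [5, 6] can detect an opaque filter with almost no absorption. It needs a perfectly transparent reference path, however, and the bandit has none. The reference must be one of the arms, it must first be found, and its own failures both count as regret and destroy the interference. We ask how much of (1) survives under these conditions.

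**Related work.** The classical problem is due to Berry et al. [1]. It was extended to other reward distributions in [3, 4], with optimal constants in [4].

The filter model is that of absorption-free and minimal absorption measurements [7, 8]. These papers concern the discrimination of given transparencies, with a lossless reference path available. The collective interrogation of many filters is also considered in [8]. Lin and Lin [9] characterize the query complexity of problems in which each filter is either opaque or transparent and the first absorption is fatal.

For finitely many arms, logarithmic regret is achievable and optimal with a unitary reward oracle and a classical choice of arm [10, 11]. The gain there comes from estimating means without measuring the rewards, which our model does not allow. Buchholz et al. [12] allow superposed arms with fresh classical reward randomness. They show that this does not speed up best-arm identification when the means are bounded away from 0 and 1. We are not aware of earlier regret bounds for infinitely many arms in the filter model.

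**Our contribution.** Let $V_n$ be the infimum of the expected number of failures in $n$ rounds, in the model of Section 2.

**Theorem 1.** *Assume that $P(\theta_1>u)\sim\alpha(1-u)^\beta$ when $u\to1^-$, and that this distribution and the horizon $n$ are known. Then*
$$V_n=\Theta(\ln n)\ \text{ if }\beta<1,\qquad V_n=\Theta\!\left(\Big(\frac{\ln n}{\ln\ln n}\Big)^2\right)\ \text{ if }\beta=1,$$
*and, if $\beta>1$,*
$$V_n\sim C_\star\,n^{\frac{\beta-1}\beta},\qquad C_\star=\left(\frac{(\beta-1)\mu}{4\alpha}\right)^{\frac1\beta},\qquad \mu=E\left(\frac{1+\sqrt{\theta_1}}{1-\sqrt{\theta_1}}\right).$$

For example, if $P(\theta_1>u)=(1-u)^2$, the optimal regret drops from $(3n^2)^{1/3}$ to $\sqrt{17n/12}$.

The result has a simple interpretation. Classically, the probability that a given arm fails at least once is non-increasing in its mean $\theta$. We show that this remains true in superposition after division by $(1+\sqrt\theta)/(1-\sqrt\theta)$. The best one can hope for is thus to draw one arm per failure from the distribution tilted by this weight. For $\beta>1$, the tilted distribution has parameters $\tilde\beta=\beta-1$ and $\tilde\alpha=4\alpha\beta/((\beta-1)\mu)$. Substituting them in (1) gives $C_\star n^{(\beta-1)/\beta}$. To attain this value, we store the amplitude of the good arms in a memory that is almost undisturbed by failures.

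## 2 Model

The means $\theta_1,\theta_2,\dots$ are i.i.d. and unknown. We write $x_k=1-\theta_k$ for the *failure rate* of arm $k$ and $G(x)=P(x_1\le x)$, so that $G(x)\sim\alpha x^\beta$ when $x\to0^+$.

An algorithm has an arm register, with orthonormal basis $|1\rangle,|2\rangle,\dots$, and an arbitrary workspace. Let $\Pi_k$ be the projection on arm $k$. Each round consists of one *play*, which is the measurement with operators
$$S=\sum_k\sqrt{\theta_k}\,\Pi_k\quad\text{(success)},\qquad \sqrt{x_k}\,\Pi_k\quad\text{(failure of arm }k).$$
That is, in state $\psi$, the outcome with operator $M$ has probability $\|M\psi\|^2$ and leaves the state $M\psi/\|M\psi\|$. The algorithm observes the outcome. Between plays, it may apply any quantum operation that does not depend on the unknown means.

The regret $R_n$ is the number of failures in the first $n$ rounds. Algorithms that only play basis states are the classical ones.

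We use the functions
$$\gamma(x)=1-\sqrt{1-x},\qquad \nu(x)=\frac{x}{\gamma(x)^2}=\frac2{\gamma(x)}-1,\qquad \lambda_T(x)=\sum_{t=0}^{T-1}(1-x)^{t/2}.$$
Then $\mu=E(\nu(x_1))$, which is finite for $\beta>1$. We also have
$$x/2\le\gamma(x)\le x,\qquad 1\le x\nu(x)\le4,\qquad x\lambda_T(x)\le2,\qquad x\lambda_T(x)^2\le\nu(x).$$

Let $\Lambda_T=E(\lambda_T(x_1))$. Since $\lambda_T(x)=\Theta(\min(T,1/x))$, integration by parts gives the following estimates.

* $\Lambda_T$ is of order $T^{1-\beta}$, $\ln(2T)$ or $1$ for $\beta<1$, $\beta=1$ or $\beta>1$, respectively. In all cases, $E(e^{-yx_1})=O(y^{-\beta})$.
* If $\beta=1$, then $E(\lambda_T(x_1)^2)=O(T)$. Moreover, $E(1/x_1;\,a\le x_1\le b)\sim\alpha\ln(b/a)$ when $b\to0$ and $b/a\to\infty$.
* If $\beta>1$, then $E(\lambda_T(x_1)^2)=o(T)$. Moreover, for fixed $0\le a<b\le1$ and $\zeta\to0$,
$$E\left(\frac{\zeta-x_1}{x_1};\,a\zeta\le x_1\le b\zeta\right)\sim\alpha\beta\zeta^\beta\int_a^b(1-u)u^{\beta-2}du.\tag{2}$$
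For $a=0$ and $b=1$, the right-hand side is $\alpha\zeta^\beta/(\beta-1)$.

## 3 Preliminary results

Consider any algorithm. By deferring measurements, we can describe its state before round $i$, given the means, by a unit vector $\psi_i$. This state includes a read-only record of the outcomes.

Fix an arm $k$ and the means of the other arms. Let $\phi_i^x$ be the projection of $\psi_i$, when $x_k=x$, on the records in which arm $k$ has not failed. Define
$$L_t(x)=\sum_kE\left(\sum_{i=1}^t\|\Pi_k\phi_i^x\|^2\right),\qquad H_t(x)=\gamma(x)^2L_t(x),$$
where, in the $k$-th term, the expectation is over the other arms.

The first failure of arm $k$ occurs in round $i$ with probability $x\|\Pi_k\phi_i^x\|^2$. Hence, for $0\le t_0\le t$,
$$\int\nu\,(H_t-H_{t_0})\,dG\le E(R_t-R_{t_0}).\tag{3}$$

Let $M_t(B)=E\big(\sum_{i\le t}\sum_k1_{\{x_k\in B\}}\|\Pi_k\psi_i\|^2\big)$ be the mean number of plays on arms with failure rate in $B$. The measure $M_t$ has mass $t$, and $E(R_t)=\int x\,dM_t$. In each round up to $t$, the weight of the records in which arm $k$ has failed is at most the probability that it fails by time $t$. Therefore
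$$L_t\,dG\le dM_t\le(1+tx)L_t\,dG.\tag{4}$$

All our lower bounds follow from the next lemma. As in [8], the proof compares the evolutions under two values of a transparency. Part (c) is the usual hybrid argument [13].

**Lemma 1.** *For any algorithm, all $0<z<x\le1$ and all $t_0\le t$:*

*(a) $H_t(z)\le H_t(x)$;*

*(b) if $x\ge2z$, then $H_t(z)\le H_{t_0}(z)+(H_t-H_{t_0})(x)+8t_0z\,H_{t_0}(x)$;*

*(c) $L_t(z)\le(1+tx)^2L_t(x)$.*

*Proof.* It suffices to prove each inequality for the contribution of one arm $k$, with the other means fixed. We keep the same notation for this contribution and write $\Pi=\Pi_k$. We have
$$\phi^x_{i+1}=Z_i(I-\gamma(x)\Pi)\phi^x_i,$$
where $Z_i$ is the isometry that describes round $i$, and the operation that follows it, when $x_k=0$.

Let $d_i=\phi_i^z-\phi_i^x$, $a_i=\gamma(z)\Pi\phi_i^z$ and $b_i=\gamma(x)\Pi\phi_i^x$. Then $d_1=0$, $d_{i+1}=Z_i(d_i-a_i+b_i)$ and $\Pi d_i=a_i/\gamma(z)-b_i/\gamma(x)$. We get
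$$\begin{aligned}\|d_i\|^2-\|d_{i+1}\|^2&=\mathrm{Re}\,\langle\nu(z)a_i-\nu(x)b_i,\ a_i-b_i\rangle\\&=\frac{\nu(z)-\nu(x)}2\big(\|a_i\|^2-\|b_i\|^2\big)+\frac{\nu(z)+\nu(x)}2\|a_i-b_i\|^2.\end{aligned}$$
Summing over $t_0<i\le t$ yields
$$(H_t-H_{t_0})(z)\le(H_t-H_{t_0})(x)+\frac{2\|d_{t_0+1}\|^2}{\nu(z)-\nu(x)}.$$
The case $t_0=0$ is (a).

By (a) and the Cauchy–Schwarz inequality,
$$\|d_{t_0+1}\|\le\sum_{i\le t_0}(\|a_i\|+\|b_i\|)\le2\sqrt{t_0H_{t_0}(x)}.$$
If $x\ge2z$, the convexity of $\gamma$ gives $\gamma(x)\ge2\gamma(z)$, so that $\nu(z)-\nu(x)\ge1/z$. This proves (b).

Finally, write $d_{i+1}=Z_i\big((I-\gamma(z)\Pi)d_i+(\gamma(x)-\gamma(z))\Pi\phi_i^x\big)$. This gives $\|d_i\|\le x\sqrt{tL_t(x)}$ for $i\le t$, and (c) follows from the triangle inequality. ∎

In particular, for $\varepsilon\ge1/t$,
$$L_t(x)\le\frac{H_t(\varepsilon)}{\gamma(x)^2}\ \text{ if }x\le\varepsilon,\qquad L_t(x)\le4L_t(1/t)\le16t^2H_t(\varepsilon)\ \text{ if }x\le\frac1t.\tag{5}$$

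The second lemma lets us neglect rare errors in the upper bounds.

**Lemma 2.** *If some algorithm satisfies $E(\min(R_n,B))\le A$ for an integer $B>A$, then $V_n\le A/(1-A/B)$.*

*Proof.* Restart the algorithm with fresh arms whenever the current attempt reaches $B$ failures. Couple the attempts with independent copies of length $n$. Each copy contributes $\min(R_n,B)$ failures at most, and it stays below $B$ with probability at least $1-A/B$. The result follows from Wald's identity. ∎

## 4 Known time horizon

### 4.1 Probes and sessions

Our algorithms search for a good arm and then play it until time $n$. We analyse the search as if time were unlimited and charge $n$ further plays to the selected arm. This can only overestimate the regret.

**Probes.** Take a *reference* arm, relabelled $0$, and a *pool* of $K$ other arms, relabelled $1,\dots,K$. We write $\langle f\rangle=K^{-1}\sum_{k=1}^Kf(x_k)$ for pool averages.

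Let $|u\rangle=K^{-1/2}\sum_{k=1}^K|k\rangle$. Let $U$ be the rotation by an angle $g\in(0,\pi/2]$ from $|0\rangle$ towards $|u\rangle$, acting as the identity on the orthogonal complement of their span. A *probe* of length $T$ repeats "apply $U$, then play" $T$ times, stopping at the first failure. For $K=1$, this is the scheme of Kwiat et al. [6]. We set
$$Q_t=(SU)^t,\qquad Q_T|0\rangle=q|0\rangle+w\ \ (w\perp|0\rangle),\qquad\tau_k=\theta_k^{T/2},\qquad\omega_k=\frac{g\lambda_T(x_k)}{\sqrt K}.$$

**Lemma 3.** *Assume that $g^2T\langle\lambda_T\rangle\le\eta$, and let $k\ge1$.*

*(a) For any real vector $\xi$, the $k$-th coordinates of $Q_t\xi$ (for $t\le T$) and of $UQ_t\xi$ (for $t<T$) differ from $\theta_k^{t/2}\xi_k$ by at most $\omega_k\|\xi\|$.*

*(b) $q\ge1-Tx_0-2\eta$.*

*(c) If $\eta\le1/20$, there is $D\ge(1-2\eta)gT/(1+Tx_0)$, independent of $k$, such that $\sqrt Kw_k\ge(\tau_k-3\eta)D$ and $\sqrt K|w_k|\le2D$.*

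*Proof.* Let $a_t$ and $b_t$ be the components of $Q_t\xi$ along $|0\rangle$ and $|u\rangle$. The next rotation adds $h_t/\sqrt K$ to each pool coordinate, where
$$h_t=a_t\sin g-b_t(1-\cos g),\qquad|h_t|\le\|U-I\|\,\|\xi\|\le g\|\xi\|.$$
Thus
$$(Q_t\xi)_k=\theta_k^{t/2}\xi_k+\frac1{\sqrt K}\sum_{r<t}\theta_k^{(t-r)/2}h_r,\tag{6}$$
which gives (a).

Now let $\xi=|0\rangle$ and $\rho=\sqrt{\theta_0}\cos g$. Since $\langle\lambda_T\rangle\ge1$, we have $g^2T\le\eta$ and $T(1-\rho)\le Tx_0+\eta/2$. Denote by $\|\cdot\|_1$ the sum of absolute values over $0\le t<T$. By (6), $\|b\|_1\le\langle\lambda_T\rangle\|h\|_1$. Moreover, $a_{t+1}=\rho a_t-\sqrt{\theta_0}\,b_t\sin g$, so that $|a_t-\rho^t|\le g\|b\|_1$ for $t\le T$. Since $\|h\|_1\le gT$, we obtain $q\ge\rho^T-\eta$, and (b) follows.

For (c), let $h^0_t=\rho^t\sin g$ and $D=\|h^0\|_1$. The bound on $D$ follows from $\sum_{t<T}\rho^t\ge T/(1+T(1-\rho))$. We have
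$$\|h-h^0\|_1\le(g^2T+g^2/2)\|b\|_1\le2\eta\|h\|_1.$$
Hence $\|h\|_1\le2D$ and $\|h-h^0\|_1\le3\eta D$. We conclude by (6) with $t=T$, in which the weights lie in $[\tau_k,1]$. ∎

**Sessions.** A probe loses its progress at the first failure. To retain this progress, we add a memory register with basis $|0\rangle,\dots,|K\rangle$, and write $|j,k\rangle$ for arm $j$ and memory $k$.

Given a small $\eta>0$, let
$$s=\sqrt\eta,\qquad c=\sqrt{1-\eta},\qquad N=\lceil\eta^{-3}\rceil.$$
Define the partial swap $J$ by
$$J|0,k\rangle=c|0,k\rangle+s|k,0\rangle,\qquad J|k,0\rangle=c|k,0\rangle-s|0,k\rangle\qquad(k\ge1),$$
with all other basis states fixed. A *session* starts from $|0,0\rangle$ and consists of $N$ *cycles*, each made of the following steps.

1. Apply $J$ and perform a probe on the arm register.
2. If the probe had no failure, apply $J^{-1}$ and measure the arm register.
3. Reset the arm register, which is now in a known basis state, to $|0\rangle$.

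The memory is never measured. Most of its amplitude goes through the same probe whatever the memory contains, so a failure reveals little about its content.

**Lemma 4.** *Let $\sigma^2=g^2\langle\lambda_T^2\rangle$ and $\kappa=Ng^2T$. Assume that $\eta$ is sufficiently small, $g^2T\langle\lambda_T\rangle\le\eta$, $Tx_0\le\eta$ and $\sigma\le\eta^8$. The following hold for one session, with absolute constants in the $O$ terms.*

*(a) The mean number of failures of pool arm $k$ is at most $(N+1)^2\kappa\,\nu(x_k)/K$.*

*(b) The mean total number of failures is at most $NTx_0+\kappa\langle x\lambda_T^2\rangle+O(N\eta^5)$.*

*(c) Let $\mathcal W$ be a set of pool arms with failure rates at most $1/T$. If $k\in\mathcal W$ and $\eta^{7/4}\le Tx_k\le\eta$, then $k$ is the first arm of $\mathcal W$ to fail with probability at least*
$$\big(1-O(\eta^{1/4})\big)\frac{4\kappa}{Kx_k}.$$

*Proof.* *One cycle.* Given the past outcomes, the memory is a real unit vector $v=v_0|0\rangle+v_\perp$. After $J$, the state is
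$$|0\rangle\otimes(v_0|0\rangle+cv_\perp)+s\,v_\perp\otimes|0\rangle.\tag{7}$$
Let $v^o$ be the unnormalized memory after outcome $o$ of the cycle, so that $o$ has probability $\|v^o\|^2$. There are three kinds of outcome.

* Arm $j$ fails at play $t+1$ of the probe. With $f_o(\xi)=\sqrt{x_j}(UQ_t\xi)_j$,
$$v^o=f_o(|0\rangle)(v_0|0\rangle+cv_\perp)+sf_o(v_\perp)|0\rangle.$$
Summing over all failure outcomes, $\sum_of_o(\xi)^2=\|\xi\|^2-\|Q_T\xi\|^2$.
* There is no failure and the measurement gives $j\ge1$. Then $v^o_k=cw_jv_k$ for $k\ge1$.
* There is no failure and the measurement gives $0$. Then
$$v^o_0=qv_0+s(Q_Tv_\perp)_0,\qquad v^o_k=(c^2q+s^2\tau_k)v_k+se_k\quad(k\ge1),$$
where $e_k=w_kv_0+s\big((Q_Tv_\perp)_k-\tau_kv_k\big)$. By Lemma 3(a), $|e_k|\le\omega_k$ and $|e_k-w_kv_0|\le\omega_k\|v_\perp\|$.

*The memory stays close to $|0\rangle$.* For $k\ge1$,
$$\sum_o(v^o_k)^2=c^2(1-q^2)v_k^2+\big((c^2q+s^2\tau_k)v_k+se_k\big)^2\le(|v_k|+s\omega_k)^2,$$
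because $(c^2q+s^2\tau_k)^2\le c^2q^2+s^2$. Note that $\sum_k\omega_k^2=\sigma^2$ and $\|w\|\le\sigma$. By Minkowski's inequality, throughout the session,
$$E(v_k^2)\le(Ns\omega_k)^2,\qquad E(\|v_\perp\|^2)\le N^2\sigma^2.\tag{8}$$

By (7) and Lemma 3(a), arm $k$ fails in a given cycle with probability at most
$$Tx_kE\big((s|v_k|+\omega_k)^2\big)\le(N+1)^2Tx_k\omega_k^2.\tag{9}$$
This proves (a).

A probe started from $|0\rangle$ fails with probability $p_0\le Tx_0+g^2T\langle x\lambda_T^2\rangle$. Started from (7), it fails with probability at most $(\sqrt{p_0}+\|v_\perp\|)^2\le p_0+3\|v_\perp\|$. Since $N\sigma=O(\eta^5)$, this proves (b).

*Amplitude accumulates on the good arms.* Fix $k$ as in (c), and let $\omega=gT/\sqrt K\ge\omega_k$. Let $\Omega_i$ be the event that no arm of $\mathcal W$ fails in the first $i$ cycles. Set $r_i=E(v_kv_0;\Omega_i)$, where $v$ is the memory after $i$ cycles.

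We sum $v_k^ov_0^o$ over the outcomes other than a failure in $\mathcal W$. A probe started from $|0\rangle$ fails in $\mathcal W$ with probability at most $\sigma^2$. By the Cauchy–Schwarz inequality, the three kinds of outcome therefore contribute, respectively,
$$c(1-q^2)v_kv_0+O\big(|v_k|(\|v_\perp\|+\sigma^2)\big),\qquad O(|v_k|\sigma),$$
and
$$(c^2q^2+s^2q\tau_k)v_kv_0+sqw_kv_0^2+O\big((|v_k|+s\omega)\|v_\perp\|\big).$$

By (8), the error terms have mean $O(N^2\sigma s\omega)=O(\eta s\omega)$. By (8) and (9), $E(v_0^2;\Omega_i)=1-O(N^3\sigma^2)$. By Lemma 3, $q=1-O(\eta)$ and $w_k\ge(1-O(\eta))\omega$. Hence $r_0=0$ and
$$r_{i+1}\ge Ar_i+(1-O(\eta))s\omega,\qquad A=c(1-q^2)+c^2q^2+s^2q\tau_k.$$

The key identity is
$$1-A=(1-c)(1-q)(1-cq)+s^2q(1-\tau_k).$$
The first term is the loss of coherence caused by the rest of the probe. It is $O(\eta^3)$, although a cycle may fail with probability of order $\eta$. The second term is $(1+O(\eta))\eta Tx_k/2$, and $\eta Tx_k\ge\eta^{11/4}$. Thus $1-A=(1+O(\eta^{1/4}))\eta Tx_k/2$, which gives
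$$sr_i\ge\big(1-O(\eta^{1/4})\big)\frac{2\omega}{Tx_k}(1-A^i),\qquad\sum_{i<N}A^i=O(\eta^{1/4}N).$$

Before play $t+1$ of cycle $i+1$, the unnormalized coefficient of $|k,0\rangle$ is $y=s\theta_k^{t/2}v_k+e$, with $|e|\le\omega$. We have
$$E(y^2;\Omega_i)^{1/2}\ge E(yv_0;\Omega_i)\ge s\tau_kr_i-\omega\ge\frac{2\omega}{Tx_k}\big(1-A^i-O(\eta^{1/4})\big).$$
The first failure in $\mathcal W$ occurs at this play, on arm $k$, with probability at least $x_kE(y^2;\Omega_i)$. Summing over $t<T$ and $i<N$ gives at least $(1-O(\eta^{1/4}))\,4N\omega^2/(Tx_k)$, which is (c). ∎

### 4.2 Regret analysis

Unless stated otherwise, the angle of a probe is given by
$$g^2=\frac{\eta}{2T\Lambda_T}.$$

Each stage of a search has its own pool of fresh arms, and there are $O(\ln n)$ stages. The analysis of a stage involves finitely many pool averages of non-negative integrable functions, all fixed in advance. By the law of large numbers, we can take $K$ so large that, with probability at least $1-n^{-2}$, all these averages are within a factor $1\pm1/n$ of their means. The complementary event contributes $o(1)$ to the regret, so we fix pools with this property. In particular, $g^2T\langle\lambda_T\rangle\le\eta$.

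**The ladder.** Start with any reference arm and take $\eta=1/20$. At each level $T=1,2,4,\dots$, repeat the following trial until an arm is accepted.

1. Perform a probe of length $T$ from $|0\rangle$ and, if it has no failure, measure the arm register.
2. If the result is a pool arm, play this arm until it fails or has $T$ successes. Accept it in the latter case.

The accepted arm is the reference for the next level.

**Proposition 1.** *The failure rate $x$ of the arm accepted at level $T$ satisfies $E((Tx)^2)=O(1)$. The mean number of failures until the end of this level is $O(\ln 2T)$ if $\beta<1$, $O(\ln^22T)$ if $\beta=1$, and $O(T^{\beta-1})$ if $\beta>1$. In particular, $V_n=O(\ln n)$ if $\beta<1$.*

*Proof.* A trial accepts arm $k$ with probability $w_k^2\theta_k^T$. By Lemma 3(c), this is at most $4D^2e^{-Tx_k}/K$, and at least $D^2/(20K)$ if $Tx_k\le1/2$. A trial therefore succeeds with probability $\Omega(D^2T^{-\beta})$. Whatever the reference,
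$$E((Tx)^2)=O\big(T^\beta\langle(Tx)^2e^{-Tx}\rangle\big)=O(1).$$

Each trial has at most one failure. Given the reference, level $T$ thus costs
$$O(T^\beta/D^2)=O\big((1+Tx_0)^2T^{\beta-1}\Lambda_T\big)$$
failures on average. The bound at the previous level gives $E((1+Tx_0)^2)=O(1)$, and it remains to sum over the levels. For the last statement, stop at the first level $T\ge n$. ∎

For $\beta=1$, the ladder has regret $O(\ln^2n)$. Sessions save two factors $\ln\ln n$. They improve the reference by a power of $\ln n$ in one stage, and they search about $\ln\ln n$ dyadic ranges of failure rates at once.

**Proposition 2.** *If $\beta=1$, then $V_n=O((\ln n/\ln\ln n)^2)$.*

*Proof.* Let $\eta=(\ln n)^{-1/40}$ and $\varepsilon_j=\eta^{j/4}e^{-\sqrt{\ln n}}$. Climb the ladder to the first level above $(\ln n)/\varepsilon_0$. This costs $O(\ln n)$ failures on average and gives $x_0\le\varepsilon_0$ with probability $1-o(1)$.

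Then perform stages $j=0,1,\dots$ as long as $\varepsilon_j>1/n$. There are $O(\ln n/\ln\ln n)$ of them. Stage $j$ repeats sessions with $T=\lfloor\eta/\varepsilon_j\rfloor$. After each session, the pool arms that failed are tested in turn: each is played until it fails again or has $\lceil T\eta^{-3/2}\rceil$ successes. The first arm to achieve these successes becomes the reference and ends the stage.

Assume that $x_0\le\varepsilon_j$ at the start of stage $j$. Then $Tx_0\le\eta$ and $\sigma^2=O(\eta/\ln T)=O(\eta^{21})$, so Lemma 4 applies. Each test costs at most one failure. By Lemma 4(b), a session and its tests thus cost $O(N\eta)$ failures on average.

Let $\mathcal W=\{k:\eta^{7/4}\le Tx_k\le\eta^{3/2}\}$. An arm of $\mathcal W$ passes the test with probability at least $1/4$. By Lemma 4(c), a session ends the stage with probability
$$\Omega\big(\kappa\langle x^{-1}1_{\mathcal W}\rangle\big)=\Omega\left(N\eta\,\frac{\ln\ln n}{\ln n}\right).$$
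By Wald's identity, the stage costs $O(\ln n/\ln\ln n)$ failures on average.

Say that stage $j$ makes an error if it accepts an arm with failure rate above $\varepsilon_{j+1}$. Such an arm passes a test with probability at most $\exp(-\eta^{-1/4}/2)$, which is smaller than any power of $1/\ln n$. Until the first error, the mean numbers of failures and of tests are $O((\ln n/\ln\ln n)^2)$. An error therefore has probability $o(1)$. In its absence, the selected arm has failure rate at most $1/n$.

We deduce that $E(\min(R_n,B))\le C(\ln n/\ln\ln n)^2+o(B)$ for some constant $C$. Lemma 2 with $B=\lceil4C(\ln n/\ln\ln n)^2\rceil$ concludes the proof. ∎

For $\beta>1$, we submit the arms that fail to a two-target test, as in [2]. The first target is now interaction-free, since a second failure on each bad arm would double the cost of exploration. The final renewal argument follows [2, 4].

**Proposition 3.** *If $\beta>1$, then $\limsup_{n\to\infty}V_n/n^{(\beta-1)/\beta}\le C_\star$.*

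*Proof.* Fix $a>C_\star$ and a small $\eta>0$, and let $\zeta=an^{-1/\beta}$. Below, the constants in the $O$ terms do not depend on $\eta$, and the $o$ terms refer to $n\to\infty$ with $\eta$ fixed.

*Algorithm.* Climb the ladder to the first level above $\eta^{1/8}/\zeta$. This costs $O(\eta^{(\beta-1)/8}n\zeta)$ failures on average. With probability $1-O(\eta^{1/4})$, the resulting reference satisfies
$$x_0\le\eta^{-1/4}\zeta.\tag{10}$$
Keep this reference and repeat sessions with $T=\lfloor\eta^{3/2}/\zeta\rfloor$. After each session, test the pool arms that failed, in the order of their first failures. With
$$\ell_1=\lceil\zeta^{-1/2}\rceil,\qquad m=\lceil\eta^{-10}\rceil,\qquad\ell_2=\left\lceil\frac m{(1-\eta)\zeta}\right\rceil,$$
arm $k$ must meet two successive targets.

1. A probe from $|0\rangle$ with pool $\{k\}$, length $\ell_1$ and angle $\pi/(2\ell_1)$ has no failure, and a final measurement gives $k$.
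2. Arm $k$ has fewer than $m$ failures in $\ell_2$ plays. This step stops at the $m$-th failure.

The first arm that meets both targets is selected.

Assume (10). Then $Tx_0\le\eta^{5/4}$, $\sigma=o(1)$ and $\kappa=\Theta(N\eta)$, so Lemma 4 applies for large $n$.

*Cost of a session.* A test costs nothing if its probe has no failure and returns to $|0\rangle$. By Lemma 3(b), testing an arm of failure rate $x$ therefore costs at most
$$(m+1)\min\left(1,\ 2\ell_1\eta^{-1/4}\zeta+\frac{20}{\ell_1x}\right)$$
failures on average. This bound tends to 0 for each $x>0$. By Lemma 4(a) and dominated convergence under the finite measure $\nu\,dG$, the tests of one session cost $o(\kappa)$. By Lemma 4(b), the mean cost $\Gamma$ of a session and its tests satisfies
$$\Gamma\le\kappa\big(\mu+O(\eta^{1/4})+o(1)\big).\tag{11}$$

*Outcome of a test.* If $x\le\zeta$, the operator $Q_{\ell_1}$ of the first target is within $\ell_1\max(x_0,x)=o(1)$ of the rotation by $\pi/2$. The first target is then met with probability $1-o(1)$. By Chebyshev's inequality, the second is met with probability $1-O(\eta^8)$ if $x\le(1-2\eta)\zeta$. By Chernoff's bound, it is met with probability at most $e^{-\eta^2mx/(2\zeta)}$ if $x>\zeta$.

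*Gain of a session.* Let $Y=\zeta-x$ if the session selects an arm of failure rate $x$, and $Y=0$ if it selects none. Let $\mathcal W=\{k:x_k\le\zeta\}$. Assigning a test result to every pool arm that failed, we have
$$Y\ge\sum_{k\in\mathcal W}(\zeta-x_k)1_{\{k\text{ is the first of }\mathcal W\text{ to fail, and passes}\}}-\sum_{j\notin\mathcal W}x_j1_{\{j\text{ fails and passes}\}}.$$
By Lemma 4(c) and (a),
$$\frac{nE(Y)}\kappa\ge\big(4-O(\eta^{1/4})-o(1)\big)\,n\left\langle\frac{\zeta-x}x1_{\{2\eta^{1/4}\zeta\le x\le(1-2\eta)\zeta\}}\right\rangle-4n(N+1)^2\left\langle e^{-\eta^2mx/(2\zeta)}\right\rangle.$$
The last term is $O(N^2(\eta^2m)^{-\beta})=O(\eta^2)$. By (2), when $n\to\infty$ and then $\eta\to0$, the first term tends to $4\alpha a^\beta/(\beta-1)>\mu$. In view of (11), $nE(Y)\ge\Gamma$ for small $\eta$ and large $n$.

*Renewal.* Let $p>0$ be the probability that a session selects an arm. By Wald's identity, the sessions, the tests and $n$ plays of the selected arm have total mean cost
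$$\frac{\Gamma+n(p\zeta-E(Y))}p\le n\zeta.$$
Take $B=\lceil\eta^{-1/8}n\zeta\rceil$. Accounting for the ladder and for the event that (10) fails, we get
$$E(\min(R_n,B))\le n\zeta\big(1+O(\eta^{(\beta-1)/8})+O(\eta^{1/8})\big).$$
We apply Lemma 2, then let $n\to\infty$, $\eta\to0$ and $a\to C_\star$. ∎

### 4.3 Lower bound

The following result, together with Propositions 1–3, proves Theorem 1.

**Theorem 2.** *In the model of Section 2, $V_n=\Omega(\ln n)$ if $\beta<1$, and $V_n=\Omega((\ln n/\ln\ln n)^2)$ if $\beta=1$. If $\beta>1$, then*
$$\liminf_{n\to\infty}\frac{V_n}{n^{(\beta-1)/\beta}}\ge C_\star.$$

*Proof.* Consider any algorithm. None of the constants below depends on it.

*Case $\beta<1$.* Let $\varepsilon=a/t$ with $0<a<1$. By Lemma 1(c), $L_t(z)\le4L_t(x)$ for $z\le\varepsilon<x\le1/t$. Since $\int L_t\,dG\le t$, inequality (4) gives
$$M_t([0,\varepsilon])\le\frac{8t\,G(\varepsilon)}{G(1/t)-G(\varepsilon)}\le\frac t4,$$
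for a small fixed $a$ and all large $t$. For even $t$, the rounds in $(t/2,t]$ thus put a mass of at least $t/4$ on failure rates above $\varepsilon$. Hence $E(R_t-R_{t/2})\ge a/4$. We conclude by summing over the powers of two up to $n$.

*Case $\beta=1$.* We may assume that $E(R_n)\le\ln^2n$. Let $b=\lceil\ln^6n\rceil$, consider integers $t_0\ge\sqrt n$ and $t=bt_0\le n$, and set $\varepsilon=2\ln^2n/t$.

By Markov's inequality, $M_t([0,\varepsilon])\ge t/2$. On the other hand, by (4) and (5),
$$M_t([0,\varepsilon])\le H_t(\varepsilon)\Big(32t^2G(1/t)+8tE\big(1/x_1;\,1/t<x_1\le\varepsilon\big)\Big)=H_t(\varepsilon)\,O(t\ln\ln n).$$
We deduce that $H_t(\varepsilon)=\Omega(1/\ln\ln n)$.

Now let $x\ge1/t_0$. For large $n$, we have $\varepsilon t_0\le1/2$, so that $x\ge2\varepsilon$. Lemma 1(c) gives $H_{t_0}(\varepsilon)\le16\varepsilon^2t_0^2H_{t_0}(x)$. Lemma 1(b) then yields
$$H_t(\varepsilon)\le(H_t-H_{t_0})(x)+16\,\varepsilon t_0H_{t_0}(x).$$
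Integrate this inequality against $\nu\,dG$ over $[1/t_0,1]$, which has mass $\Omega(\ln n)$. By (3),
$$E(R_t-R_{t_0})\ge\Omega\left(\frac{\ln n}{\ln\ln n}\right)-16\,\varepsilon t_0E(R_{t_0}).$$
The last term is at most $32\ln^4n/b=o(1)$. The result follows because $[\sqrt n,n]$ contains $\Omega(\ln n/\ln\ln n)$ disjoint intervals of the form $(t_0,bt_0]$.

*Case $\beta>1$.* Let $\zeta=an^{-1/\beta}$ with $0<a<C_\star$. By (4),
$$E(R_n)-n\zeta=\int(x-\zeta)\,dM_n\ge\int_{x>\zeta}(x-\zeta)L_n\,dG-\int_{x\le\zeta}(\zeta-x)(1+nx)L_n\,dG.$$
We use Lemma 1(a) in the first integral and (5) in the second. The right-hand side is at least $H_n(\zeta)$ times
$$\int_{x>\zeta}\Big(1-\frac\zeta x\Big)\nu\,dG-4n\int_{x\le\zeta}\frac{\zeta-x}x\,dG-4\zeta\int_{1/n<x\le\zeta}\frac{dG}{x^2}-32n^2\zeta\,G(1/n).\tag{12}$$

The first term tends to $\mu$. By (2), the second tends to $4\alpha a^\beta/(\beta-1)<\mu$. For the third, fix $1<r<\min(\beta,2)$ and use $x^{-2}\le n^{2-r}x^{-r}$ to obtain the bound $O((n\zeta)^{1-r})$. The fourth is $O((n\zeta)^{1-\beta})$. The last two terms vanish because $n\zeta\to\infty$.

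Thus (12) is positive for large $n$, and $E(R_n)\ge n\zeta$. Letting $a\to C_\star$ concludes the proof. ∎

## 5 Unknown time horizon

**Proposition 4.** *For each distribution satisfying the assumption of Theorem 1, there is an algorithm that does not know $n$ and has $E(R_n)=O(V_n)$.*

*Proof.* Divide time into blocks $j=1,2,\dots$. In each block, use fresh arms and an algorithm for the length of that block whose regret is within a constant factor of optimal. Take lengths $2^j$ if $\beta>1$ and $2^{2^j}$ if $\beta\le1$.

By Theorem 1, block $j$ costs $O(2^{j(\beta-1)/\beta})$, $O(4^j/j^2)$ or $O(2^j)$ for $\beta>1$, $\beta=1$ or $\beta<1$, respectively. In each case, the sum of these bounds is of the order of its last term. The last block started by time $n$ has length $O(n)$ if $\beta>1$ and $O(n^2)$ otherwise. ∎

## 6 Conclusion

Playing arms in superposition lowers the effective exponent of the mean-reward distribution by one. For $\beta>1$, the formula of Bonald and Proutière remains exact once it is applied to the tilted distribution. For $\beta\le1$, the tilted measure is infinite and the regret becomes polylogarithmic.

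We have not determined the constants for $\beta\le1$ or for an unknown horizon. The model is also idealized: the algorithms use large pools and noiseless operations, and the arms introduce no unknown phases. The lower bounds rely on a failure revealing its arm, and we do not claim them for oracles that keep failures coherent.

## References

[1] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25(5):2103–2116, 1997.

[2] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NIPS*, 2013, with supplementary material.

[3] Y. Wang, J.-Y. Audibert and R. Munos. Algorithms for infinitely many-armed bandits. *NIPS*, 2008.

[4] H. P. Chan and S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

[5] A. C. Elitzur and L. Vaidman. Quantum mechanical interaction-free measurements. *Foundations of Physics*, 23:987–997, 1993.

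[6] P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. A. Kasevich. Interaction-free measurement. *Physical Review Letters*, 74:4763–4766, 1995.

[7] G. Mitchison and S. Massar. "Interaction-free" discrimination between semi-transparent objects. arXiv:quant-ph/0003140.

[8] S. Massar, G. Mitchison and S. Pironio. Minimal absorption measurements. arXiv:quant-ph/0102116.

[9] C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. arXiv:1410.0932.

[10] Z. Wan, Z. Zhang, T. Li, J. Zhang and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. arXiv:2205.14988.

[11] M. Liu, Z. Li and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.

[12] S. Buchholz, J. M. Kübler and B. Schölkopf. Multi-armed bandits and quantum channel oracles. *Quantum*, 9:1672, 2025.

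[13] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5):1510–1523, 1997.
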